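# Nearly Monotonic Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2009) select $m$ features for a support vector machine by rounding a multiple kernel learning (MKL) relaxation. Their approximation ratio can be arbitrarily large, and the selected set is free to change completely from one value of $m$ to the next. We strengthen their guarantee in both respects. For any positive ridge parameter and any integer $R\ge0$, we round the same relaxation to sets $S_1,S_2,\dots$ such that at most $R$ features are discarded when $m$ grows by one. Let $D$ be the largest effective dimension of the relaxed solutions at budgets up to $2m$. Simultaneously for all $m$ above a constant multiple of $1+D$, the approximation ratio is
$$1+O\Big(\frac1{(R+1)^2}+\frac{1+D}{m}\Big).$$
As $m/(1+D)$ grows, the guarantee tends to $2$ for a single ranking and to $5/4$ for one discard per step. We show that both error terms are necessary up to constant factors, regardless of running time: the first for every $R$, and the second when $R$ is at most a constant fraction of $m$.

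## 1. Introduction

The number of features that a classifier may use is often decided late, so one would like a good subset for every budget $m$. A ranking of the features provides nested subsets, and methods of this kind are called monotonic. Xu et al. (2009) argued that nesting is harmful and proposed to solve an MKL relaxation separately for each $m$. Their main result (Theorem 6) bounds the ratio between the margin error of the selected set and that of the best set by
$$\frac1{1-\sigma},\qquad \sigma=\sigma_{\max}(M^{-1/2}BM^{-1/2}).\tag{1}$$
Here $M$ is the regularized kernel of the relaxed solution, and $B$ is the part contributed by features tied at the cutoff. The ratio (1) is unbounded even for data of rank two. It also does not tell us how much non-monotonicity a good guarantee requires.

Better guarantees for a single budget have since been obtained. For data of rank $r$, Askari et al. (2021) match the relaxed value with $m+r+2$ features. For ridge regression with $m\ge r$, Yi and Li (2026) obtain the ratio $m/(m-r+1)$. For Bayesian experimental design, which includes sparse ridge regression, Dereziński et al. (2019) obtain $1+8\delta/m+8\sqrt{\ln(m/\delta)/m}$ when $m\ge4\delta$, where $\delta$ is an effective dimension. None of these results relates the sets chosen at different budgets.

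Known guarantees for rankings depend on conditioning. Those of Das and Kempe (2011) and Hu et al. (2016) give an eigenvalue-dependent fraction of the explained variance. The greedy ratio of Mussmann (2026) for Bayesian design grows linearly with the inverse of the ridge parameter. Mairal and Yu (2012) approximate the lasso path with $O(1/\sqrt\epsilon)$ pieces, but do not limit how fast features are exchanged.

We measure non-monotonicity as follows.

> A sequence $S_1,\dots,S_d$ of feature sets with $|S_m|=m$ is **$R$-monotonic** if $|S_m\setminus S_{m+1}|\le R$ for all $m<d$.

A ranking is $0$-monotonic. The restriction is in the spirit of plus-$l$-take-away-$r$ search (Stearns, 1976) and of bounded recourse in online optimization (Dütting et al., 2024).

In this paper we construct $R$-monotonic sequences from the MKL relaxation. The bound (1) pays for giving up the entire budget held by the tied features. For $R\ge1$, our set $S_m$ gives up only $2m/R^2+O(1+D)$ units of budget, with $D$ as in the abstract. Hence $O(1/\sqrt\epsilon)$ discards per step give the ratio $1+\epsilon$ at all budgets above a constant multiple of $(1+D)/\epsilon$. We prove that this number of discards is also necessary. The main new ingredient is a stability property of the relaxation: near-optimal feature sets can change quickly only where the optimal value is almost linear in the budget. When discards are unrestricted, our rounding also gives a ratio that is never larger than (1).

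Section 2 develops the algorithm and its guarantee. Section 3 gives the lower bounds, and Section 4 concludes.

## 2. Nearly Monotonic Feature Selection via Multiple Kernel Learning

We first recall the relaxation and round it at one budget. We then show how to move gradually between two rounded solutions, and bound the loss of doing so. The algorithm and its guarantee follow.

There are $N$ examples with labels $y\in\{-1,1\}^N$, both labels being present, and $d$ features $\mathbf x_i\in\mathbb R^N$. Put $z_i=y\circ\mathbf x_i$, $Z=(z_1,\dots,z_d)$ and $G(p)=\sum_ip_iz_iz_i^\top$. Let $e$ denote the all-ones vector. Fix $C>0$ and $\tau>0$, and let $\mathcal Q=\{\alpha:y^\top\alpha=0,\ 0\le\alpha\le C\}$. The margin error of $p\in[0,1]^d$ is
$$\omega(p)=\max_{\alpha\in\mathcal Q}\ 2e^\top\alpha-\alpha^\top(G(p)+\tau I)\alpha.\tag{2}$$
It is positive, convex, and nonincreasing in each coordinate. Identifying sets with their indicator vectors, define
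$$\mathrm{OPT}_m=\min_{|S|=m}\omega(S),\qquad V(t)=\min\{\omega(p):p\in[0,1]^d,\ e^\top p\le t\}.$$
Then $V(m)\le\mathrm{OPT}_m$, and $V$ is convex and nonincreasing on $[0,\infty)$. We set $V(t)=V(0)$ for $t<0$.

For each $k=0,\dots,d$, fix a minimizer $p^k$ for $V(k)$ with $e^\top p^k=k$. At budget $m\ge1$, the score of feature $i$ is $(z_i^\top\alpha)^2$, where $\alpha$ solves (2) at $p^m$. Let $\mathcal B$ be the set of features whose score equals the $m$th largest, and $\mathcal A$ the set with larger scores. By optimality, $p^m$ is $1$ on $\mathcal A$ and $0$ outside $\mathcal A\cup\mathcal B$. The tied features therefore hold the budget $s=m-|\mathcal A|\ge1$. With the labels absorbed into both matrices, (1) uses
$$M=G(p^m)+\tau I,\qquad B=\sum_{i\in\mathcal B}p_i^mz_iz_i^\top.$$

For $A\succeq0$, let $\mathrm{df}(A)=\operatorname{tr}A(I+A)^{-1}$. By eigenvalue interlacing, $\mathrm{df}$ does not increase under compression to a subspace, and increases by at most $r$ when a positive semidefinite matrix of rank $r$ is added. Also $\mathrm{df}(A)\le\sum_iA_{ii}/(1+A_{ii})$, because $[(I+A)^{-1}]_{ii}\ge1/(1+A_{ii})$. The **effective dimension** of $p$ is
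$$\delta(p)=\mathrm{df}(G(p)/\tau)\le\operatorname{rank}Z.$$

We will work with the primal problem. Define the convex, nonnegative loss $\mathcal L$ and the objective $J$ by
$$\mathcal L(u)=\max_{\alpha\in\mathcal Q}\ 2\alpha^\top(e-u)-\tau\|\alpha\|^2,\qquad J(w)=\mathcal L(Zw)+\|w\|^2.$$
For $w$ with support $T$, put $\nu(w)=\mathrm{df}(2Z_T^\top Z_T/\tau)$. The first lemma collects standard facts; see Pilanci et al. (2015) for the duality in (b).

**Lemma 1.**

(a) $\mathcal L(u+v)\le\mathcal L(u)+\nabla\mathcal L(u)^\top v+\|v\|^2/\tau$.

(b) $\omega(p)=\min_w\{\mathcal L(Zw)+\sum_{i:p_i>0}w_i^2/p_i\}$, the minimum being over $w$ supported in the support of $p$. In particular, $\omega(S)\le J(w)$ if $w$ is supported in $S$.

(c) $V(t)\le(t'/t)V(t')$ for $0<t\le t'$.

(d) Let $0\le\theta\le1$, and obtain $q$ from $p^m$ by multiplying the coordinates in $\mathcal B$ by $1-\theta$. Then $V(m-\theta s)\le\omega(q)\le V(m)/(1-\theta\sigma)$.

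*Proof.* (a) Let $\alpha_u$ be the unique maximizer defining $\mathcal L(u)$, so that $\nabla\mathcal L(u)=-2\alpha_u$. The objective at any $\alpha\in\mathcal Q$ is at most $\mathcal L(u)-\tau\|\alpha-\alpha_u\|^2$. Subtract $2\alpha^\top v$ and maximize over all $\alpha$.

(b) The inequality $w_i^2/p_i-2w_iz_i^\top\alpha\ge-p_i(z_i^\top\alpha)^2$ shows that the minimum is at least $\omega(p)$. If $\alpha$ solves (2) and $w_i=p_iz_i^\top\alpha$, then $\alpha$ also satisfies the optimality condition for $\mathcal L(Zw)$, and equality holds.

(c), (d) Suppose $G(q)+\tau I\succeq c(G(p)+\tau I)$ with $0<c\le1$. Since $c\mathcal Q\subseteq\mathcal Q$, substituting $c\alpha$ for $\alpha$ gives $\omega(q)\le\omega(p)/c$. For (c), take $q=(t/t')p$ with $p$ optimal at $t'$. For (d), use $M-\theta B\succeq(1-\theta\sigma)M$. ∎

Taking $\theta=1$ in (d) gives (1). To use a smaller $\theta$, we need a rounding that loses nothing in value and adds few features. The following one resembles the iterated rounding of Bansal (2019). Its initial inflation of $p$ is modeled on the inclusion probabilities of Dereziński et al. (2019).

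**Lemma 2.** From any $p\in[0,1]^d$ one can compute $w$ such that
$$J(w)\le\omega(p),\qquad|\operatorname{supp}w|\le e^\top p+4\delta(p)+3,\qquad\nu(w)\le6\delta(p)+3.$$

*Proof.* Ignore the features with $p_i=0$, and let $\bar w$ attain the minimum in Lemma 1(b). Let $r$ be the number of eigenvalues of $G(p)/\tau$ above $1$, and let $\Pi$ project onto the orthogonal complement of their eigenvectors. Put $g_i=2\|\Pi z_i\|^2/\tau$ and $\gamma=\sum_ip_ig_i$. Summing $\min\{1,\lambda\}\le2\lambda/(1+\lambda)$ over the eigenvalues gives
$$r+\gamma/2\le2\delta(p).\tag{3}$$

Set $\pi_i=p_i(1+g_i)/(1+p_ig_i)\in(0,1]$ and $\beta_i=\bar w_i/\pi_i$. For $x$ in the unit cube, define $v(x)=\sum_i(x_i-\pi_i)\beta_iz_i$ and
$$\Phi(x)=\mathcal L(Z\bar w)+\nabla\mathcal L(Z\bar w)^\top v(x)+\frac{\|v(x)\|^2}\tau+\sum_i\beta_i^2x_i\big(1+g_i(1-x_i)\big).$$
Since $1+g_i(1-\pi_i)=\pi_i/p_i$, we have $\Phi(\pi)=\omega(p)$. Lemma 1(a) and $x_i^2\le x_i$ give $J(x\circ\beta)\le\Phi(x)$.

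Start at $x=\pi$, and suppose that $n\ge2r+4$ coordinates are fractional. Consider directions $u$ supported on these coordinates that satisfy the $r+2$ linear equations
$$(I-\Pi)\sum_iu_i\beta_iz_i=0,\qquad\sum_iu_i=0,\qquad\sum_i\frac{g_iu_i}{1+g_i}=0.$$
With $a_i=\beta_i\Pi z_i/\sqrt\tau$, the quadratic part of $\Phi$ along such a direction is
$$\Big\|\sum_iu_ia_i\Big\|^2-2\sum_iu_i^2\|a_i\|^2.$$
The Gram matrix of the normalized nonzero $a_i$ has trace at most $n$, so fewer than $n/2$ of its eigenvalues exceed $2$. The displayed form is therefore nonpositive on a subspace of dimension greater than $n/2\ge r+2$. This subspace contains a nonzero solution $u$ of the equations. As $\Phi$ is concave along $u$, we can move along $u$ or $-u$ until another coordinate becomes integral, ending with no larger value of $\Phi$.

Repeat until at most $2r+3$ coordinates are fractional, and put $w=x\circ\beta$. Then $J(w)\le\omega(p)$. The two preserved sums satisfy $\sum_ix_i\le e^\top p+\gamma$ and $\sum_ix_ig_i/(1+g_i)\le\gamma$. Hence
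$$|\operatorname{supp}w|\le e^\top p+\gamma+2r+3,\qquad\nu(w)\le r+\sum_{i:x_i>0}\frac{g_i}{1+g_i}\le3r+3+\gamma.$$
Now apply (3). ∎

**Corollary 3.** For any single budget $m$, one can compute a set $S$ of $m$ features with
$$\frac{\omega(S)}{\mathrm{OPT}_m}\le\frac1{1-\theta\sigma},\qquad\theta=\min\Big\{1,\frac{4\delta(p^m)+3}s\Big\}.$$

*Proof.* Take $q$ from Lemma 1(d). If $\theta=1$, it is the indicator of $\mathcal A$. Otherwise apply Lemma 2 to $q$, noting that $\delta(q)\le\delta(p^m)$. In both cases at most $m$ features are used, and we pad the set arbitrarily. ∎

Next we move between two rounded solutions so that each feature changes its status at most once. The proof adapts the backward elimination of Avron and Boutsidis (2013) and its regularized form (Dereziński & Warmuth, 2017), using the deletion formula of Hassibi and Stork (1993). Throughout, a prefix of negative length is empty, and a prefix longer than its list is the whole list.

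**Lemma 4.** Let $w,w'$ be supported in $T,T'$. One can order $T\setminus T'$ and $T'\setminus T$ so that the following holds for every integer $E\ge\max\{\nu(w),\nu(w')\}+2$ and all $0<\mu\le\theta\le1$. If $S$ contains $T\cap T'$, the first $\lfloor(1-\theta)|T\setminus T'|\rfloor+E$ elements of $T\setminus T'$, and the first $\lfloor\mu|T'\setminus T|\rfloor+E$ elements of $T'\setminus T$, then
$$\omega(S)\le(1-\theta)J(w)+(\theta^2/\mu)J(w').$$
The same holds for $\mu=\theta=0$, with $\theta^2/\mu$ read as $0$.

*Proof.* It suffices to treat the smallest admissible $E$. The case $\mu=\theta=0$ is immediate, since then $S\supseteq T$.

Let $\bar w$ be the restriction of $w$ to $T\setminus T'$, and let $U_0$ be its support. For $U\subseteq U_0$, let
$$f(U)=\min_x\ \|x\|^2+\frac2\tau\|Z(x-\bar w)\|^2,$$
where $x$ is supported in $U$ and $Z(x-\bar w)$ is orthogonal to both $\nabla\mathcal L(Zw)$ and $\nabla\mathcal L(Zw')$. Then $f(U_0)\le\|\bar w\|^2$.

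Suppose $|U|=j>E$ and $x$ attains $f(U)$. Let the columns of $P$ be an orthonormal basis of the feasible directions in $\mathbb R^U$; there are at least $j-2$ of them. Put $\Gamma=2Z_U^\top Z_U/\tau$ and $H=P(I+P^\top\Gamma P)^{-1}P^\top$. Then
$$\operatorname{tr}H\ge j-2-\nu(w)\ge j-E.$$
Thus some $i$ has $H_{ii}>0$ and $x_i^2/H_{ii}\le\|x\|^2/(j-E)$. Subtract from $x$ the $i$th column of $H$ multiplied by $x_i/H_{ii}$. The result is feasible and vanishes at $i$. By optimality of $x$ and the identity $H(I+\Gamma)H=H$, the objective increases by exactly $x_i^2/H_{ii}$. Hence
$$f(U\setminus\{i\})\le\frac{j-E+1}{j-E}f(U).$$

Delete features in this way until at most $E$ remain. List the survivors first, then the deleted features in reverse order of deletion, then the features of weight zero. By telescoping, for $0<\eta\le1$ the first $\lfloor\eta|T\setminus T'|\rfloor+E$ elements contain a set $U$ with $f(U)\le\|\bar w\|^2/\eta$. Order $T'\setminus T$ in the same way, using the restriction $\bar w'$ of $w'$.

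Take $\eta=1-\theta$ for the first list and $\eta=\mu$ for the second, and multiply the minimizers by $1-\theta$ and $\theta$, respectively. This gives vectors $x,x'$ supported in the two prefixes (take $x=0$ if $\theta=1$). The residuals $v=Z(x-(1-\theta)\bar w)$ and $v'=Z(x'-\theta\bar w')$ are orthogonal to both gradients, and
$$\|x\|^2+\tfrac2\tau\|v\|^2\le(1-\theta)\|\bar w\|^2,\qquad\|x'\|^2+\tfrac2\tau\|v'\|^2\le\tfrac{\theta^2}\mu\|\bar w'\|^2.$$

Let $\hat w$ equal $(1-\theta)w+\theta w'$ on $T\cap T'$ and $x+x'$ elsewhere. Then
$$Z\hat w=(1-\theta)(Zw+v+v')+\theta(Zw'+v+v').$$
Convexity and Lemma 1(a) give
$$\mathcal L(Z\hat w)\le(1-\theta)\mathcal L(Zw)+\theta\mathcal L(Zw')+\tfrac2\tau(\|v\|^2+\|v'\|^2).$$
Add $\|\hat w\|^2$, use convexity of the square on $T\cap T'$, and use $\theta\le\theta^2/\mu$ together with $\mathcal L\ge0$. ∎

With $\mu=\theta$, Lemma 4 lets us follow a chord of $V$. The next theorem is the stability property. It shows that the chord lies close to $V$ whenever the two feature sets differ by much more than their budgets do.

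**Theorem 5.** Let $0\le a<b$, $L=b-a$ and $E\ge0$. Suppose $w,w'$ are supported in $T,T'$, with
$$|T|\le a+E,\quad|T'|\le b+E,\quad J(w)\le V(a),\quad J(w')\le V(b).$$
If $n=|T\triangle T'|\ge1$, then for every $\mu\in[0,1]$,
$$(1-\mu)V(a)+\mu V(b)\le V\Big(a+\mu L-2E-\frac{4L^2}n\Big).$$

*Proof.* Put $h=2E+4L^2/n$ and $t=a+\mu L-h$, and suppose the inequality fails. Since $V$ is nonincreasing, $a<t<b$. Hence $h<L$, which gives $E<L/2$ and $n>4L$.

Let $\ell$ be the affine function that agrees with $V$ at $a$ and $b$. Write $-\lambda\le0$ for its slope, and put $\phi=V-\ell$. Our assumption says that $\phi(t)<-\lambda h$.

Let $t_0=(a+b)/2$. For $|u|<n/2$, let $p$ equal $1$ on $T\cap T'$, equal $\frac12+\frac un$ on $T\triangle T'$, and vanish elsewhere. Then $0\le e^\top p\le t_0+E+u$. Using $(w+w')/2$ in Lemma 1(b) gives
$$V(t_0+E+u)\le\ell(t_0)-\frac{\gamma u}{1+2u/n},\qquad\gamma=\frac1n\sum_{i\in T\triangle T'}(w_i^2+w_i'^2).$$
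Choose $u=L-E$ and then $u=-L-E$. The second choice shows that $t_0-L\ge0$. We obtain
$$\phi(t_0+L)\le\lambda L-\frac\gamma{c_+},\qquad\phi(t_0-L)\le-\lambda L+\frac\gamma{c_-},\tag{4}$$
where
$$c_+=\frac1{L-E}+\frac2n>0,\qquad c_-=\frac1{L+E}-\frac2n>0.$$

The function $\phi$ is convex on $[0,\infty)$ and vanishes at $a$ and $b$. Therefore $\phi(t_0\pm L)\ge-\phi(t)/2>\lambda h/2$. Multiply the inequalities in (4) by $c_+$ and $c_-$ and add them, so that $\gamma$ cancels:
$$(c_++c_-)\lambda h/2<\lambda L(c_+-c_-).$$
This forces $\lambda>0$ and
$$h<2L\,\frac{c_+-c_-}{c_++c_-}=2E+\frac{4(L^2-E^2)}n\le h,$$
a contradiction. ∎

We now describe the algorithm. For integers $k\ge0$, put
$$E_k=5+\Big\lceil6\max_{j\le\min\{k,d\}}\delta(p^j)\Big\rceil.$$
As in Yi and Li (2026), we round at a reduced budget. For $0\le k\le d$, let $w^k=0$ if $k\le E_k$, and otherwise obtain $w^k$ by applying Lemma 2 to $p^{k-E_k}$. Pad its support to a set $T_k$ of exactly $k$ features. Then
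$$J(w^k)\le V(k-E_k),\qquad\nu(w^k)+2\le E_k.\tag{5}$$

**Algorithm 1** ($R$-monotonic feature selection via MKL)

*Input:* the training data and an integer $R\ge0$.

1. Compute $w^k$ and $T_k$ for $k=0,\dots,d$.
2. Choose *knots* from $0$ to $d$. If $R=0$, use $0$, the powers of $3$ below $d$, and $d$. If $R\ge1$, the knot after $a$ is the smallest $b>a$ with $|T_a\setminus T_b|\le R(b-a)$. It exists because $T_d$ contains all features.
3. For consecutive knots $a<b$, order $T_b\setminus T_a$ and $T_a\setminus T_b$ by Lemma 4. Append the former to an *entry list*, and append the latter, reversed, to an *exit list*.
4. If $R=0$, rank the features by first appearance in the entry list, and let $S_m$ be the first $m$. If $R\ge1$, return the sequence of Lemma 6.

**Lemma 6.** Let $R\ge1$, $F_t=E_{2t+1}$ and $m_t=t+2F_t$. One can compute an $R$-monotonic sequence with the following property. If the integer $t=a+\mu(b-a)$ lies between consecutive knots $a<b$, and $m_t\le m<m_{t+1}$ with $m\le d$, then
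$$\omega(S_m)\le(1-\mu)J(w^a)+\mu J(w^b).$$

*Proof.* At a knot $t$, let $n^+(t)$ and $n^-(t)$ be the lengths of the entry and exit lists built up to $t$. Interpolate linearly between knots. Then $n^+(t)-n^-(t)=t$, and $n^+$ has slope at most $R+1$.

Give each feature a count: its number of occurrences among the first $\lfloor n^+(t)\rfloor+F_t$ entries, minus its number among the first $\lceil n^-(t)\rceil-F_t$ exits. Let $W_t$ be the set of features with positive count.

If $F_t$ were $0$, the counts would be the indicator of a set of at most $t$ features. That set consists of $T_a\cap T_b$, the first $\lfloor\mu|T_b\setminus T_a|\rfloor$ elements of $T_b\setminus T_a$, and the first $\lfloor(1-\mu)|T_a\setminus T_b|\rfloor$ elements of $T_a\setminus T_b$. Restoring $F_t$ only raises counts, by at most $2F_t$ in total, and extends both prefixes by $F_t$. Thus $|W_t|\le m_t$.

Since $|T_a|=a$, the rule in Step 2 gives $b\le2a+1$, so $F_t\ge E_b$. By (5) and Lemma 4 with $\theta=\mu$, every superset of $W_t$ satisfies the claimed bound.

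From $t$ to $t+1$, the entry prefix grows by at most $R+1+F_{t+1}-F_t$, and the exit prefix shrinks by at most $F_{t+1}-F_t$. Hence
$$|W_{t+1}\setminus W_t|\le R+m_{t+1}-m_t.$$

Reach $S_{m_0}\supseteq W_0$ by additions alone. Given $S_{m_t}\supseteq W_t$, add one missing element of $W_{t+1}$ per step, or any new feature if none is missing, until the size is $m_{t+1}-1$. At most $R+1$ elements of $W_{t+1}$ are now missing. If none is, add any new feature. Otherwise add them all, and discard at most $R$ features outside $W_{t+1}$ to reach size $m_{t+1}$. This is possible because $|W_{t+1}|\le m_{t+1}$. Stop as soon as the size reaches $d$. ∎

The algorithm is deterministic. It solves polynomially many convex programs and linear algebra problems, whose solutions we treat as exact. Our main result is its performance guarantee.

**Theorem 7.** Let
$$\kappa_m=33\Big(1+\max_{k\le\min\{2m,d\}}\delta(p^k)\Big).$$
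For every integer $R\ge0$, Algorithm 1 returns an $R$-monotonic sequence satisfying the following for all $m\le d$.

(i) Let $\rho_0=2$ and $\rho_R=1+\frac1{4R}$ for $R\ge1$. If $m>\kappa_m$, then
$$\frac{\omega(S_m)}{\mathrm{OPT}_m}\le\frac{\rho_R}{1-\kappa_m/m}.$$

(ii) Let $R\ge1$ and $\Delta_m=\kappa_m+2m/R^2$. Then $\omega(S_m)\le V(m-\Delta_m)$. Consequently,
$$\frac{\omega(S_m)}{\mathrm{OPT}_m}\le\frac1{1-2/R^2-\kappa_m/m}\quad\text{if }\Delta_m<m,$$
and
$$\frac{\omega(S_m)}{\mathrm{OPT}_m}\le\frac1{1-\sigma\Delta_m/s}\quad\text{if }\Delta_m\le s.$$

*Proof.* Put $E=E_{2m}$, so that $5E+1\le\frac{11}2E\le\kappa_m$. If $m\le\kappa_m$, the only assertion is $\omega(S_m)\le V(0)$, which is clear. Assume $m>\kappa_m$.

*Case $R\ge1$.* Choose $t$ with $m_t\le m<m_{t+1}$. Then $t\le m-10$, so $F_{t+1}\le E$ and $t\ge m-2E$. Write $t=a+\mu(b-a)$ for consecutive knots $a<b$, and put
$$L=b-1-a,\qquad t'=a+\mu L\in[t-1,t].$$
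If $L\ge1$, minimality of $b$ gives
$$RL<|T_a\setminus T_{b-1}|\le a.\tag{6}$$
Thus $L\le a/R$ in all cases. Also $2a+1\ge t>3E+1$, so $a>E$. By Lemma 6, (5) and monotonicity of $V$,
$$\omega(S_m)\le(1-\mu)V(a-E)+\mu V(a+L-E).\tag{7}$$

If $L\ge1$, apply Theorem 5 to $w^a,w^{b-1}$ and the sets $T_a,T_{b-1}$, with budgets $a-E$ and $a+L-E$. Since $|T_{b-1}|\ge|T_a|$, (6) gives $n>2RL$. Hence $4L^2/n\le2a/R^2\le2m/R^2$, and
$$\omega(S_m)\le V(t'-3E-2m/R^2).$$
If $L=0$, this follows directly from (7). As $t'-3E\ge m-5E-1\ge m-\kappa_m$, the first claim of (ii) follows. Lemma 1(c) and (d) give the two ratios.

For (i), Lemma 1(c) gives $V(a-E)\le\big(1+\frac{\mu L}{a-E}\big)V(t'-E)$, while $V(a+L-E)\le V(t'-E)$. Since $\mu(1-\mu)\le\frac14$, (7) yields
$$\omega(S_m)\le\Big(1+\frac L{4(a-E)}\Big)V(t'-E)\le\rho_R\,\frac a{a-E}\,\frac m{t'-E}\,V(m).$$
Finally, $t'\le2a$ gives $(t'-E)(1-E/a)\ge t'-3E\ge m-\kappa_m$.

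*Case $R=0$.* Geometrically spaced knots are a standard device in incremental optimization (Chrobak et al., 2008). Here Lemma 4 lets us use a block before it is complete.

Put $u=m-E>\frac92E$. Write $u=a(\frac32+3\mu)$, where $a$ is a power of $3$ and $0\le\mu<1$. Then $E<a<d$, and the next knot is $b=\min\{3a,d\}\le2m$. The entry list up to knot $a$ has fewer than $3a/2$ items and includes all of $T_a$. So $S_m$ contains $T_a$ and the first $\lfloor\mu|T_b\setminus T_a|\rfloor+E$ elements of $T_b\setminus T_a$.

Let $\xi=\frac a{a-E}\cdot\frac mu\ge1$. Lemma 1(c) and monotonicity give
$$V(a-E)\le\xi\big(\tfrac32+3\mu\big)V(m),\qquad V(b-E)\le\xi\max\{1,u/b\}V(m).$$
Since $u\le d$, we have $\max\{1,u/b\}\le\max\{1,\frac12+\mu\}$. By Lemma 4, for every admissible $\theta$,
$$\frac{\omega(S_m)}{\xi V(m)}\le(1-\theta)\big(\tfrac32+3\mu\big)+\frac{\theta^2}\mu\max\big\{1,\tfrac12+\mu\big\}.$$
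Choose $\theta$ as follows.

| Range of $\mu$ | $\theta$ | Right-hand side |
|---|---|---|
| $[0,\frac13]$ | $\mu$ | $2-(1-2\mu)(1-3\mu)/2$ |
| $[\frac13,\frac12]$ | $\frac12$ | $2+(1-2\mu)(1-3\mu)/(4\mu)$ |
| $[\frac12,1)$ | $\mu$ | $2-2(\mu-\frac12)^2$ |

Each value is at most $2$. Since $u<\frac92a$, we also have $m/\xi=u-Eu/a\ge m-\frac{11}2E\ge m-\kappa_m$. This proves (i). ∎

**Remark.** For $m\ge4\kappa_m$, the two parts give the ratio $1+O((R+1)^{-2}+\kappa_m/m)$. The last bound in (ii) is (1) with $\sigma$ multiplied by $\Delta_m/s$, and it holds despite the limit on discards. The proofs use only that $\mathcal Q$ is closed, convex and contains $0$, and the linear term in (2) may be any for which $\omega>0$. They therefore cover sparse ridge regression as well.

## 3. Worst-Case Examples

We now test the guarantee on explicit data sets. Given vectors $a_i\in\mathbb R^n$, take $N=2n$, $\mathbf x_i=(a_i,-a_i)$ and $y=(e,-e)$. By concavity and symmetry, (2) has a maximizer of the form $\alpha=(\beta/2,\beta/2)$. Hence
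$$\omega(S)=\max_{0\le\beta\le2C}\ 2e^\top\beta-\frac\tau2\|\beta\|^2-\sum_{i\in S}(a_i^\top\beta)^2.\tag{8}$$
Also, $\omega(S)\le\|w\|^2$ whenever $w$ is supported in $S$ and $\sum_iw_ia_i\ge e$, because the loss then vanishes.

As a first example, let $m$ be even and $C=1/\tau$, and take $m$ copies each of $(1,0)$ and $(0,1)$. Then $\mathrm{OPT}_m\le4/m$. All scores tie, so selecting the top $m$ scores may return features of one kind only, with $\omega\ge2/\tau$. Both the actual ratio of that rule and the bound (1) are then at least $m/(2\tau)$. In contrast, $\kappa_m\le99$ for every $\tau$.

### 3.1. Lower Bound in the Number of Discards

**Theorem 8.** Let $R\ge0$, and let $k$ be any positive multiple of $15(R+1)$. There is a data set of rank two on which every $R$-monotonic sequence has a budget $m\in[14k/15,4k/3]$ with
$$\frac{\omega(S_m)}{\mathrm{OPT}_m}\ge1+\frac1{6000(R+1)^2}.$$

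*Proof.* Let $\eta=1/(15(R+1))$, $\tau=2$ and $C=1$. Put $a=(1,0)$ and $a'=(1-2\eta,\eta)$. Take $2k$ copies of $a/\sqrt k$ (type 1) and $2k$ copies of $a'/\sqrt k$ (type 2). Let $m_1=(1-\eta)k$ and $m_2=tk$, where $t=1+5\eta$.

For $m_1$ features of type 1, the maximizer in (8) is $\beta=(1/(2-\eta),1)$, and
$$(a^\top\beta)^2-(a'^\top\beta)^2=\frac{1-(1-\eta^2)^2}{(2-\eta)^2}\ge\frac{\eta^2}4.$$

For $m_2$ features of type 2, put $Y=1+t\|a'\|^2\le7/3$. The maximizer is $\beta=e-t(1-\eta)a'/Y\in[0,1]^2$. Since $t(1-3\eta)\ge1+\eta$,
$$a'^\top\beta=\frac{1-\eta}Y,\qquad0\le a^\top\beta=\frac{1-t\eta(1-3\eta)}Y\le\frac{1-\eta-\eta^2}Y.$$
Thus $(a'^\top\beta)^2-(a^\top\beta)^2\ge\eta^2(2-2\eta-\eta^2)/Y^2\ge\eta^2/4$.

Both of these sets have value $e^\top\beta\le2$. For $j=1,2$, let $x_j$ be the number of features in $S_{m_j}$ that are not of type $j$. Evaluating (8) for $S_{m_j}$ at the corresponding $\beta$ gives
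$$\frac{\omega(S_{m_j})}{\mathrm{OPT}_{m_j}}\ge1+\frac{x_j\eta^2}{8k}.$$
At most $6R\eta k$ features are discarded between the two budgets. Therefore $x_1+x_2\ge(1-\eta-6R\eta)k\ge3k/5$. One of the $x_j$ is at least $3k/10$, which proves the claim. ∎

Here $\kappa_m\le99$ while $k$ is arbitrarily large. In particular, monotonic selection can lose a constant factor even when the budget far exceeds the dimension.

### 3.2. Lower Bound in the Dimension

**Theorem 9.** For integers $1\le r\le k$, there is a data set of rank $r+1$, with suitable $C$ and $\tau$, on which every $k$-monotonic sequence has a budget $m\in[k,4k]$ with
$$\frac{\omega(S_m)}{\mathrm{OPT}_m}\ge1+\frac r{6m}.$$

*Proof.* Let $e_0,\dots,e_r$ be the standard basis of $\mathbb R^{r+1}$, and put $\gamma=r/(2k)$ and $C=1/\tau$. Take $4k$ copies of $e$ (type 1), $4k$ copies of $\sqrt{1+\gamma}\,e_0$ (type 2), and the $r$ special features $e_j/\tau$, $1\le j\le r$.

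Call a set *complete* if it contains all special features. If $S$ has $n_1$ features of type 1 and $n_2$ of type 2, put $\psi(S)=n_1+(1+\gamma)n_2$ when $S$ is complete, and $\psi(S)=n_1$ otherwise. In (8), take $\beta$ along $e_0$ in the first case, and along the coordinate of a missing special feature in the second. This gives
$$\omega(S)\ge\frac1{\psi(S)+\tau/2}.$$
Using type 1 alone, or type 2 with all special features, gives
$$\mathrm{OPT}_m\le\frac1{\psi_m^*}+r\tau^2,\qquad\psi_m^*=\max\{m,(1+\gamma)(m-r)\}\le\frac{3m}2,$$
for $k\le m\le4k$.

Suppose that $\psi(S_m)>\psi_m^*-r/4$ throughout this range. Then $S_k$ is incomplete, since $(1+\gamma)(k-r)\le k-r/2$. Also $S_{4k}$ is complete, since $\psi^*_{4k}\ge4k+r/2$. So for some $m$ in the range, $S_m$ is incomplete and $S_{m+1}$ is complete.

The set $S_m$ has fewer than $r/4$ features that are not of type 1. At most $k+1$ features are added in one step, and $S_{m+1}$ has $r$ special features. It therefore has at most $k$ features of type 2. Hence
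$$\psi(S_{m+1})\le m+1-r+\gamma k=m+1-r/2,$$
a contradiction.

Thus some $m$ in the range has $\psi(S_m)\le\psi_m^*-r/4$. As $\tau\to0$, the resulting lower bound on the ratio tends to $\psi_m^*/(\psi_m^*-r/4)>1+r/(6m)$. There are finitely many $m$, so one small $\tau$ serves for all sequences. ∎

On these data $\kappa_m\le99r$. The term $\kappa_m/m$ in Theorem 7 therefore has the right order, even when a constant fraction of the features may be discarded at every step. Both lower bounds compare with the combinatorial optimum and make no assumption on running time.

## 4. Conclusion

We have strengthened the performance guarantee for MKL feature selection so that it holds along a sequence with at most $R$ discards per step. For budgets above a constant multiple of $1+D$, the excess over the optimum is $O((R+1)^{-2}+(1+D)/m)$. This order is optimal when $R$ is at most a constant fraction of $m$.

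The constants are not optimized, and Theorem 7 gives no ratio for $m\le\kappa_m$. For a single budget in ridge regression, with effective dimension close to the rank, the bound of Yi and Li (2026) has the better constant. The exact limiting ratio for rankings, which we have shown to be greater than $1$ and at most $2$, remains open.
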